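# Sharp approximation thresholds for sided, symmetrized and mixed α-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The α-divergences are a standard family of distortions for clustering histograms. Existing guarantees for α-clustering deteriorate with the ratio of the largest bin to the smallest. We determine what can be guaranteed on arbitrary positive histograms when $|\alpha|\ge1$, for every fixed number $k$ of clusters and apart from two boundary cases. Mixed clustering, with two centers per cluster, has a polynomial-time $(k+\varepsilon)$-approximation, and ratio $k-\varepsilon$ is NP-hard under the Small Set Expansion Hypothesis. One of the two sided problems has the same exact threshold $k$; this covers the reverse Kullback–Leibler and Neyman $\chi^2$ divergences. For $|\alpha|>1$, the other sided problem has threshold $\Theta((k/\ln k)^{(|\alpha|-1)/(|\alpha|+1)})$ under the same hypothesis, which is $\Theta(\sqrt{k/\ln k})$ for Pearson's $\chi^2$. Symmetrized clustering, with one center per cluster, is NP-hard to approximate even within exponential factors when $|\alpha|>1$ and $k\ge3$.

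**Keywords:** α-divergence, mixed divergence, $k$-means clustering, randomized rounding, hardness of approximation.

## 1. Introduction: Motivation and background

### 1.1. Histograms with rare bins

Word and feature histograms have bins of very different sizes. Most analyses of divergence-based $k$-means pay for this disparity, because they compare the divergence with one quadratic form on the whole data set.

Nielsen, Nock and Amari [1] studied sided, symmetrized and mixed α-clustering, building on mixed Bregman clustering [2] and $k$-means++ [3]. Their guarantee requires $|\alpha|<1$ and contains a power of the ratio between the extreme bins. The approximation scheme of [4] for the Kullback–Leibler (KL) divergence needs bins bounded away from zero. Chaudhuri and McGregor [5] removed that assumption for right-sided KL, with ratio $O(\log n)$ on $n$ histograms. NP-hardness for Bregman clustering and APX-hardness for KL clustering appear in [6,7].

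We ask for the best ratio that is independent of the data, and for its dependence on α, on the side, and on the number of centers per cluster.

### 1.2. Sided, symmetrized and mixed α-clustering

For $x,c>0$, let
$$\varphi_p(x,c)=\frac{x^pc^{1-p}-px-(1-p)c}{p(p-1)}=\varphi_{1-p}(c,x),$$
extended by continuity to $p\in\{0,1\}$. With $a=(1-\alpha)/2$, the α-divergence between positive histograms with $d$ bins is $D_\alpha(h:r)=\sum_i\varphi_a(h^i,r^i)$.

**Definition 1 (α-clustering [1]).** *Given a set $\mathcal H$ of $n$ positive histograms with weights $w_h>0$, mixed α-clustering asks for $k$ pairs $(l_j,r_j)$ of positive histograms minimizing*
$$\sum_{h\in\mathcal H}w_h\min_j\big[\lambda D_\alpha(l_j:h)+(1-\lambda)D_\alpha(h:r_j)\big].$$
*The problem is left-sided if $\lambda=1$ and right-sided if $\lambda=0$. Symmetrized clustering has $0<\lambda<1$ and the constraint $l_j=r_j$.*

For $|\alpha|<1$, the function $\varphi_a(x,c)$ is within constant factors of $(\sqrt x-\sqrt c)^2$. Euclidean $k$-means [8] on the square roots then gives a ratio depending only on α.

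Replacing $(\alpha,\lambda)$ by $(-\alpha,1-\lambda)$ just exchanges the two centers. **We therefore assume $\alpha\le-1$, that is, $a\ge1$.**

### 1.3. The gentle and steep sides of a divergence

For $p\notin(0,1)$, call the pair $(x,c)$ *gentle* if $p\ge1$ and $c\ge x$, or if $p\le0$ and $c\le x$. Otherwise call it *steep*. Write $\varphi_p=\varphi_p^-+\varphi_p^+$, where $\varphi_p^-$ vanishes on steep pairs and $\varphi_p^+$ vanishes on gentle pairs.

The gentle cost of a cluster can be estimated from a sample of constant size. The steep cost cannot, since one histogram of negligible weight can move the centroid by a large amount. Our algorithms therefore combine sampling with convex programming.

### 1.4. Results, notations and overview

Put
$$K=\frac{k}{\ln k},\qquad \gamma=1-\frac1a=\frac{|\alpha|-1}{|\alpha|+1}.$$

**Table 1.** Polynomial-time approximability for fixed $k\ge2$. SSEH is the Small Set Expansion Hypothesis.

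| Clustering | Range | Achievable ratio | NP-hard ratio |
|---|---|---|---|
| Mixed or left-sided | $\alpha\le-1$, $0<\lambda\le1$ | $k+\varepsilon$ | $k-\varepsilon$ under SSEH |
| Right-sided | $\alpha<-1$ | $O(K^\gamma)$ | $\Omega(K^\gamma)$ under SSEH |
| Symmetrized | $\alpha<-1$, $k\ge3$ | – | $2^{n^C}$ for every $C$ |

The table omits two cases at $\alpha=-1$, right-sided KL and Jeffreys clustering, whose thresholds we do not determine.

The parameters α and λ are fixed rationals. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ depend only on them. Inputs are rational, their bins lie in $[x_{\min},x_{\max}]$, and OPT is the optimal cost. We assume that $\mathcal H$ has more than $k$ distinct members, since otherwise $\mathrm{OPT}=0$. Then $\mathrm{OPT}\ge2^{-\mathrm{poly}}$ by Lemma 7(a). Polynomially many bits of precision therefore suffice, and we ignore numerical errors.

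Sections 2 and 3 give the algorithms, and Section 4 gives the lower bounds. The proofs follow the conclusion. The last appendix collects the elementary properties of $\varphi_p$ in Lemma 7.

## 2. Threshold rounding for mixed α-clustering

We treat a pair $(l,r)$ as one center $c$ with $2d$ coordinates. Coordinate $q$ has a data value $h^q$, an exponent $p_q$ and a coefficient $\lambda_q$. Here $(p_q,\lambda_q)$ is $(1-a,\lambda)$ for a bin of $l$ and $(a,1-\lambda)$ for a bin of $r$. Set
$$\varphi^\pm_q(h,v)=\lambda_q\varphi^\pm_{p_q}(h^q,v),\qquad M(h,c)=\sum_q(\varphi_q^-+\varphi_q^+)(h,c^q).$$

Let $0<\varepsilon<1$ and $m=\lceil\varepsilon^{-4}\rceil$. A *sketch* consists of histograms $h_1,\dots,h_m\in\mathcal H$ and a number $\hat W$ of the form $w_h(1+\varepsilon)^t$, with $h\in\mathcal H$ and an integer $0\le t\le\lceil\log_{1+\varepsilon}n\rceil$. It defines the functions
$$G_q(v)=\hat W\Big[\frac1m\sum_{s=1}^m\varphi_q^-(h_s,v)+\varepsilon\lambda_q\Big(\sqrt v-\sqrt{h_1^q}\Big)^2\Big].$$

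Given one sketch for each cluster $j$ and a finite grid $\Gamma$ of values $v$, consider the following linear program. The variables $z,\pi,y$ are nonnegative and $e$ is unrestricted.
$$\begin{aligned}
\min\quad&\sum_{j,q}\Big(e_{jq}+\sum_v\pi_{jqv}G_{jq}(v)\Big)+\sum_{h,j,q,v}w_h\,y_{hjqv}\,\varphi_q^+(h,v)\\
\text{s.t.}\quad&\sum_jz_{hj}=1,\quad\sum_v\pi_{jqv}=1,\quad y_{hjqv}\le\pi_{jqv},\quad\sum_vy_{hjqv}=z_{hj},\\
&\sum_hw_hz_{hj}\varphi_q^-(h,v)\le G_{jq}(v)+e_{jq}\qquad\text{for all }j,q,v.
\end{aligned}\tag{1}$$
The variable $z$ is a fractional assignment, and $\pi_{jq}$ is a distribution for coordinate $q$ of center $j$.

**Algorithm 1: Mixed α-threshold rounding**

1. Build the grid $\Gamma$ of Lemma 1.
2. For every $k$-tuple of sketches:
   - Solve (1).
   - Order $\Gamma$ decreasingly if $p_q\ge1$ and increasingly if $p_q\le0$. Let $c_j^q(\theta)$ be the θ-quantile of $\pi_{jq}$ in that order.
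   - Evaluate all center tuples $(c_1(\theta_1),\dots,c_k(\theta_k))$. There are at most $(2d|\Gamma|)^k$.
3. Return the cheapest tuple.

**Theorem 1.** *Let $\alpha\le-1$ and $\lambda\in[0,1]$. For fixed $k$ and ε, Algorithm 1 runs in deterministic polynomial time and returns a solution of cost at most $k(1+O(\varepsilon))\,\mathrm{OPT}$.*

**Remark 1.** Enumerating samples is a classical device [9,10]. Random thresholds go back to Lovász [11] and are used in submodular cost allocation [12,13]. The additional difficulty here is that moving a center for one histogram charges every other member of its cluster. A common threshold $1/k$ can inflate both the charge and the number of members by $k$. Lemma 3 bounds their combined effect by a single factor $k$.

## 3. Gaussian rounding for right-sided α-clustering

Let $a>1$ and $\lambda=0$. We seek centers $b_j+y_j$, with an *anchor* $b_j\in\mathcal H$ and a correction $y_j\ge0$. Define
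$$\tau_{hji}(y)=\mathbf 1[h^i>4b_j^i]\,(h^i)^a(b_j^i+y)^{1-a}.$$
The *levels* $s$ are the powers of two between the largest one $s_{\min}\le x_{\min}$ and the smallest one $s_{\max}\ge2x_{\max}$. A *budget* is zero or a power of two in $[s_{\min},4ds_{\max}]$.

Given anchors $b_j$ and budgets $\kappa_j$, we use a vector $v_{hj}$ for "$h$ belongs to cluster $j$" and a vector $u_{jis}$ for "$y_j^i\ge s$". With $z_{hj}=\|v_{hj}\|^2$, the semidefinite program is
$$\begin{aligned}
\min\quad&\sum_{h,j}w_h\Big[z_{hj}\big(\|\sqrt h-\sqrt{b_j}\|^2+\kappa_j\big)+\sum_iA_{hji}\Big]\\
\text{s.t.}\quad&\sum_jz_{hj}=1,\quad\|u_{jis}\|\le1,\quad u_{jis_{\max}}=0,\quad\langle u_{jis},v_{hj}\rangle\ge0,\\
&\sum_{i,s}s\|u_{jis}\|^2\le\kappa_j,\qquad\sum_{i,s}s\langle u_{jis},v_{hj}\rangle\le\kappa_jz_{hj},\\
&A_{hji}\ge\big(z_{hj}-\langle u_{jis},v_{hj}\rangle\big)\,\tau_{hji}(s/2)\qquad\text{for all }h,j,i,s.
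\end{aligned}\tag{2}$$

**Algorithm 2: Right-sided α-Gaussian rounding**

1. For every choice of anchors and budgets:
   - Solve (2), and draw independent standard Gaussian vectors $g_1,\dots,g_k$.
   - For $u=u_{jis}$, let $t_u=\|u\|^2$. If $t_u<1/(8k)$, put $\sigma_u=0$ and $\xi_u=1$. Otherwise put
   $$\sigma_u=\frac1{a\sqrt{32Kt_u}},\qquad\xi_u=\exp\Big(\sigma_u\Big\langle g_j,\frac u{\|u\|}\Big\rangle-\frac{\sigma_u^2}2\Big).$$
   - Evaluate the centers $b_j+y_j$, where $y_j^i=K^\gamma\sum_ss\,t_{u_{jis}}(1+\xi_{u_{jis}})$.
2. Return the cheapest centers.

**Theorem 2.** *Let $\alpha<-1$ and $\lambda=0$. For fixed $k\ge2$, Algorithm 2 runs in polynomial time and has expected cost $O(K^\gamma)\,\mathrm{OPT}$.*

**Remark 2.** Logarithmic gains of this kind are known for constraint satisfaction over large alphabets [14] and under a cardinality constraint [15]. Our setting also requires control of negative moments, because every histogram must be served.

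## 4. Matching lower bounds

In a regular edge-weighted graph on $V$, let $e(Y,Z)$ be the probability that a uniform vertex lies in $Y$ and a random neighbor of it lies in $Z$. The SSEH [16] states that for every $\eta>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish.

- **Yes:** some set $S$ of density δ has $e(S,V\setminus S)\le\eta\delta$.
- **No:** every set $Z$ of density δ has $e(Z,Z)\le\eta\delta$.

**Theorem 3.** *Assume the SSEH and fix $k\ge2$.*

*(a) For $\alpha\le-1$, $0<\lambda\le1$ and $\varepsilon>0$, mixed α-clustering is NP-hard to approximate within $k-\varepsilon$.*

*(b) For $\alpha<-1$, right-sided α-clustering is NP-hard to approximate within $c_\alpha K^\gamma$, where $c_\alpha>0$ depends only on α.*

The next result needs no hypothesis.

**Theorem 4.** *(a) For $\alpha\le-1$, $0<\lambda\le1$, $\varepsilon>0$ and fixed $k\ge4$, mixed α-clustering is NP-hard to approximate within $\frac k2-1+\frac1{2k}-\varepsilon$.*

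*(b) For $\alpha<-1$ and fixed $k\ge3$, symmetrized α-clustering is NP-hard to approximate within $2^{n^C}$, for every constant $C$.*

**Remark 3.** Theorem 3 uses the permutation and erasure technique of Raghavendra, Steurer and Tulsiani [17]. Manurangsi [19] combined that technique with the Bansal–Khot test [18] for hypergraph bisection, and our Test I is a $k$-way version of his construction. Test II uses correlation of order $1/\ln k$, as in [15].

**Remark 4.** The lower bounds also hold for frequency histograms, with or without normalized centers. Add a bin that brings every histogram and center to the same total mass $B$. Its cost vanishes as $B\to\infty$, and dividing by $B$ preserves ratios. The algorithms use unnormalized centers, as does the mixed $k$-means of [1].

## 5. Conclusion

For $|\alpha|>1$, the kinds of α-clustering have sharply different complexity. Under the SSEH, the two sided problems have thresholds $k$ and $\Theta(K^\gamma)$. Using both sides with two centers costs nothing beyond the threshold $k$. Using both sides with one center rules out every data-independent guarantee for $k\ge3$, unless P = NP. This gives a complexity-theoretic reason to prefer mixed clustering to symmetrization.

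The exponents in our running times grow with $k$. We leave open the best ratios when $k$ is part of the input.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *A grid $\Gamma$ can be computed in polynomial time such that restricting all center coordinates to $\Gamma$ multiplies the optimum by at most $(1+\varepsilon)^2$.*

**Proof.** By Lemma 7(b), optimal coordinates can be taken in $[x_{\min},x_{\max}]$. Choose $\eta=2^{-\mathrm{poly}}$ with $2d\eta\sum_hw_h\le\varepsilon\,\mathrm{OPT}$. Let $\Gamma$ contain the data values and the points of that interval where a nonconstant function $\eta+\lambda_q\varphi_{p_q}(h^q,\cdot)$ takes a value $\eta(1+\varepsilon)^t$, $t\in\mathbb N$.

Each function has two monotone branches and is at most $2^{\mathrm{poly}}$. So there are polynomially many such points, and bisection finds them. Between consecutive points, each function varies by a factor at most $1+\varepsilon$. ∎

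**Lemma 2.** *Let $S\subseteq\mathcal H$ be nonempty, let $c$ be a center, and put $C=\sum_{h\in S}w_hM(h,c)$. There are a sketch and reals $e_q$ such that*
$$\sum_{h\in S}w_h\varphi_q^-(h,v)\le G_q(v)+e_q\quad\text{for all }q\text{ and }v>0,\tag{3}$$
$$\sum_q\big(G_q(c^q)+e_q\big)\le\sum_q\sum_{h\in S}w_h\varphi_q^-(h,c^q)+O(\varepsilon)C.\tag{4}$$

**Proof.** Let $W$ be the weight of $S$ and choose $\hat W\in[W,(1+\varepsilon)W]$. Draw $h,h_1,\dots,h_m$ independently from $S$ in proportion to weight. Fix $q$, put $\xi=\sqrt{h^q}$ and $\xi_s=\sqrt{h_s^q}$, and let $\sigma^2=\operatorname{Var}\xi$.

Let $F$ and $\hat F$ be the true and empirical distribution functions of ξ, and let $\Delta=\int|F-\hat F|$. We claim that
$$\mathbf E\Delta^2\le9\varepsilon^2\sigma^2.\tag{5}$$
Pointwise, $F-\hat F$ has $L^2$ norm at most $1/(2\sqrt m)$. The part of the integral within $m^{1/4}\sigma$ of $\mathbf E\xi$ therefore has $L^2$ norm at most $\sigma m^{-1/4}$. The remainder is at most the true mean plus the empirical mean of $Y=(|\xi-\mathbf E\xi|-m^{1/4}\sigma)_+$. Since $\mathbf EY\le\sigma m^{-1/4}/4$ and $\mathbf EY^2\le\sigma^2$, its $L^2$ norm is at most $\sigma m^{-1/4}/2+\sigma m^{-1/2}$. This proves (5).

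Put $\Phi(\zeta)=\mathbf E\varphi_q^-(h,\zeta^2)$, and let $\hat\Phi$ be its empirical version. Lemma 7(c) and integration by parts give $|\Phi'-\hat\Phi'|\le4\lambda_q\Delta$ everywhere. With $\zeta_0=\sqrt{c^q}$, we also have
$$4\Delta|\zeta-\zeta_0|\le\varepsilon(\zeta-\xi_1)^2+\varepsilon(\xi_1-\zeta_0)^2+8\Delta^2/\varepsilon.$$
Hence (3) holds for every sample, with
$$e_q=W\Big[\Phi(\zeta_0)-\hat\Phi(\zeta_0)+\lambda_q\big(\varepsilon(\xi_1-\zeta_0)^2+8\Delta^2/\varepsilon\big)\Big].$$
By (5),
$$\mathbf E[G_q(c^q)+e_q]\le(1+\varepsilon)W\Phi(\zeta_0)+O(\varepsilon)\,\lambda_qW\,\mathbf E(\xi-\zeta_0)^2.$$
By Lemma 7(a), the terms $\lambda_qW\mathbf E(\xi-\zeta_0)^2$ sum over $q$ to at most $aC$. So (4) holds in expectation, and thus for some sample. ∎

The next lemma produces the exact constant.

**Lemma 3.** *Let $k\ge2$, and let θ be uniform in $\{\theta\in\mathbb R_+^k:\sum_j\theta_j\le1\}$. Let $z$ be a probability vector. Let $f_j^-,f_j^+:[0,1]\to\mathbb R_+$ be integrable, with each $f_j^-$ nonincreasing. Then*
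$$\mathbf E\min_j\big(f_j^-+f_j^+\big)(\theta_j)\le k\sum_j\Big(z_j\int_0^1f_j^-+\int_0^{z_j}f_j^+\Big).$$

**Proof.** We first show that, whenever $0\le t_j\le z_j$,
$$P:=\Pr[\text{no }j\text{ has }t_j<\theta_j<z_j]\le k\sum_jz_jt_j.\tag{6}$$

Cut $[0,1]$ into intervals of lengths $z_j$, and throw $k$ independent uniform balls. Let $\theta_j'$ be the distance from the left end of interval $j$ to its leftmost ball, or $z_j$ if it has none. For $0\le u_j\le z_j$,
$$\Pr[\theta_j'\ge u_j\ \forall j]=\Big(1-\sum_ju_j\Big)^k=\Pr[\theta_j\ge u_j\ \forall j].$$
So $\theta'$ has the law of $(\min(\theta_j,z_j))_j$.

Call a ball in interval $j$ red if it lies in the initial segment of length $t_j$, and white otherwise. Then $1-P$ is the probability that some nonempty interval has no red ball. This happens in particular if the first white ball thrown has no red ball in its interval. With $T=\sum_jt_j$, summing over the interval and the index of that ball gives
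$$1-P\ge\sum_j(z_j-t_j)\sum_{l=0}^{k-1}(T-t_j)^l(1-t_j)^{k-1-l}.$$

For $v\ge0$ and $t\in[0,1]$, put $H_r=\sum_{l=0}^rv^l(1-t)^{r-l}$. We claim that $H_r\ge1+v-rt$ for $r\ge1$. Equality holds at $r=1$. For the induction, use
$$H_r=(1-t)H_{r-1}+v^r=vH_{r-1}+(1-t)^r.$$
If $H_{r-1}\le1$, the first expression is at least $H_{r-1}-t$. Otherwise the second is at least $v+1-rt$. This proves the claim, and it follows that
$$1-P\ge\sum_j(z_j-t_j)(1+T-kt_j)=1-k\sum_jz_jt_j+\Big(k\sum_jt_j^2-T^2\Big).$$
The last bracket is nonnegative by Cauchy–Schwarz, which proves (6).

Almost surely, some $j$ has $\theta_j<z_j$. Among these indices, choose one minimizing $f_j^-(\theta_j)$, and call this minimum $Y$. Each $\theta_j$ has density $k(1-u)^{k-1}\le k$. Hence the chosen $f^+$ term has expectation at most $k\sum_j\int_0^{z_j}f_j^+$.

For $s\ge0$, let $t_j(s)$ be the smaller of $z_j$ and the length of $\{f_j^->s\}$. By monotonicity and (6), $\Pr[Y>s]\le k\sum_jz_jt_j(s)$. Integrating over $s$ gives $\mathbf EY\le k\sum_jz_j\int_0^1f_j^-$. ∎

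**Proof of Theorem 1.** Take an optimal grid solution. We may assume its clusters are nonempty, by splitting clusters and repeating centers. Apply Lemma 2 to each cluster. For the resulting sketches, the indicator variables of this solution are feasible in (1) by (3). By (4) and Lemma 1, the value of (1) is at most $(1+O(\varepsilon))\mathrm{OPT}$.

For an optimal solution of (1), put $f_{hj}^\pm(\theta)=\sum_q\varphi_q^\pm(h,c_j^q(\theta))$. By the chosen orders, each gentle summand is nonincreasing in θ and each steep summand is nondecreasing. Averaging the last constraint of (1) over $v\sim\pi_{jq}$ gives
$$\sum_hw_hz_{hj}\int_0^1f_{hj}^-\le\sum_q\Big(e_{jq}+\sum_v\pi_{jqv}G_{jq}(v)\Big).$$
Among submeasures of $\pi_{jq}$ with mass $z_{hj}$, the initial one minimizes the steep cost. Therefore
$$\int_0^{z_{hj}}f_{hj}^+\le\sum_{q,v}y_{hjqv}\varphi_q^+(h,v).$$
Apply Lemma 3 to every $h$, with a common θ. The centers $c_j(\theta_j)$ have expected cost at most $k$ times the value of (1). The algorithm examines every possible outcome, and there are polynomially many sketches. ∎

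## Appendix B. Proof of Theorem 2

Define the surrogate cost
$$B_{hj}(y)=\|\sqrt h-\sqrt{b_j}\|^2+\|y\|_1+\sum_i\tau_{hji}(y^i).$$

**Lemma 4.** *We have $D_\alpha(h:b_j+y)\lesssim B_{hj}(y)$. For some anchors and budgets, (2) has value $O(\mathrm{OPT})$.*

**Proof.** Consider one bin, with data value $x$ and center $c=b+y$. If $x\le4c$, Lemma 7(d) gives $\varphi_a(x,c)\lesssim(\sqrt x-\sqrt b)^2+y$. Otherwise $x>4b$ and $\varphi_a(x,c)\lesssim\tau(y)$. This proves the first claim.

Now let $S_j$ be an optimal cluster, with center $c$. Choose $b=b_j\in S_j$ minimizing $\|\sqrt b-\sqrt c\|$. Put $y^i=0$ if $c^i\le2b^i$, and otherwise let $y^i$ be the power of two in $[c^i,2c^i)$. Then $y^i\lesssim(\sqrt{c^i}-\sqrt{b^i})^2$ and $b^i+y^i\ge c^i/2$.

We also have $\tau_{hji}(y^i)\lesssim\varphi_a(h^i,c^i)+y^i$. If $h^i\ge2c^i$, this follows from Lemma 7(d). If $4b^i<h^i<2c^i$, then $y^i\ge c^i$ and the left side is $O(c^i)$. In the remaining case it is zero.

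By Lemma 7(a) and the choice of $b$, it follows that $B_{hj}(y)\lesssim D_\alpha(h:c)$ for all $h\in S_j$. Choose a budget with $\sum_i\sum_{s\le y^i}s\le\kappa_j\le4\|y\|_1$. The one-dimensional vectors $v_{hj}=\mathbf 1[h\in S_j]$ and $u_{jis}=\mathbf 1[y^i\ge s]$, with $A_{hji}=z_{hj}\tau_{hji}(y^i)$, are feasible and have value $O(\mathrm{OPT})$. ∎

**Proof of Theorem 2.** Take the anchors and budgets of Lemma 4. Fix $h$ and omit it from subscripts. Let $J=\{j:z_j\ge1/(2k)\}$, so that $\sum_Jz_j\ge1/2$. For $j\in J$, put
$$L_j=\|\sqrt h-\sqrt{b_j}\|^2+\kappa_j+\sum_iA_{ji}/z_j,\qquad B_j=B_{hj}(y_j).$$
By Lemma 4, it suffices to show that $\mathbf E\min_jB_j\lesssim K^\gamma\sum_Jz_jL_j$.

*One bin.* Fix $j\in J$ and $i$. If no level satisfies $\langle u_{jis},v_j\rangle\ge z_j/2$, the constraint at $s_{\min}$ gives $\tau_{ji}(y_j^i)\le\tau_{ji}(0)\lesssim A_{ji}/z_j$.

Otherwise let $s<s_{\max}$ be the largest such level, and put $u=u_{jis}$. The constraint at $2s$ gives $\tau_{ji}(s)\le2A_{ji}/z_j$. Cauchy–Schwarz gives $t_u\ge z_j/4\ge1/(8k)$. Since $\tau(y)\le(1+(s/y)^{a-1})\tau(s)$ and $(1-\gamma)(a-1)=\gamma$, we obtain
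$$\tau_{ji}(y_j^i)\le\frac{2A_{ji}}{z_j}\Big(1+K^\gamma\big(Kt_u(1+\xi_u)\big)^{1-a}\Big).\tag{7}$$
In particular, $Kt_u\ge1/(8\ln k)$ gives the pointwise bound
$$B_j\lesssim\|y_j\|_1+(\ln k)^{a-1}K^\gamma L_j.\tag{8}$$
Moreover $\mathbf E\|y_j\|_1\le2K^\gamma\kappa_j$.

*A change of measure.* Put $\mu=\frac12\sqrt{\ln k}$. Let $\Lambda_j=1$ if $z_j\ge1/K$, and otherwise let
$$\Lambda_j=\exp\big(\mu\langle g_j,v_j/\|v_j\|\rangle-\mu^2/2\big).$$
We claim that
$$\mathbf E[\Lambda_jB_j]\lesssim K^\gamma L_j\qquad(j\in J).\tag{9}$$
If $z_j\ge1/K$, then $Kt_u\ge1/4$ in (7), and the claim follows.

Suppose $z_j<1/K$. For each nonzero $u=u_{jis}$, let $\rho_u\in[0,1]$ be the cosine of its angle with $v_j$. The vector in (7) has $\rho_u\ge1/\sqrt{8kt_u}$, so $\mu\rho_u\ge a\sigma_u$. The Gaussian moment formula gives
$$\mathbf E[\Lambda_j\xi_u^{1-a}]=e^{-(a-1)\sigma_u\mu\rho_u+a(a-1)\sigma_u^2/2}\le e^{-a(a-1)\sigma_u^2/2}.$$
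Therefore
$$\mathbf E\big[\Lambda_j(Kt_u\xi_u)^{1-a}\big]\le\big(32a^2\sigma_u^2e^{-a\sigma_u^2/2}\big)^{a-1}=O(1),$$
which bounds the terms (7).

For the term $\|y_j\|_1$, every $u$ has $\sigma_u\le\mu$. By convexity, $\mathbf E[\Lambda_j\xi_u]=e^{\sigma_u\mu\rho_u}\le1+k^{1/4}\rho_u$. Using $t_u\le1$ and $K\ge\sqrt k$,
$$\sum_{i,s}s\,t_u\rho_u\le z_j^{-1/2}\sum_{i,s}s\langle u,v_j\rangle\le\kappa_j\sqrt{z_j}\le\kappa_jk^{-1/4}.$$
Thus $\mathbf E[\Lambda_j\|y_j\|_1]\le3K^\gamma\kappa_j$, and (9) follows.

*Choosing a cluster.* The sum $Z=\sum_Jz_j\Lambda_j$ has mean at least $1/2$. By independence, its variance is at most $k^{1/4}/K$. Chebyshev's inequality gives $\Pr[Z<1/4]\le16k^{1/4}/K$. Finally,
$$\min_jB_j\le4\sum_Jz_j\Lambda_jB_j+2\cdot\mathbf 1[Z<1/4]\sum_Jz_jB_j.$$
Take expectations, using (9) for the first sum and (8) for the second. Since $(\ln k)^{a-1}k^{1/4}/K=O(1)$, the result follows. ∎

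## Appendix C. Proof of Theorem 3

For a function on a product space $(\Sigma^R,\nu^R)$, write $F=\sum_TF^{=T}$ for its orthogonal Efron–Stein decomposition, and put $\operatorname{Inf}_iF=\sum_{T\ni i}\|F^{=T}\|^2$.

We use two theorems of Mossel, O'Donnell and Oleszkiewicz [20]. Fix a finite space $(\Sigma,\nu)$ and $\rho,\beta,\zeta\in(0,1)$. There are $\tau,p_0>0$, independent of $R$, such that every $F:\Sigma^R\to[0,1]$ with all influences at most τ has the following properties.

- **(F1)** Suppose $\mathbf EF\ge\zeta/2$, and reveal each coordinate independently with probability ρ. With probability at least $1-\zeta$, the conditional mean of $F$ is at least $p_0$. This is their Theorem 4.9, applied after scaling $F$ down to mean $\zeta/2$.
- **(F2)** $\sum_T\beta^{|T|}\|F^{=T}\|^2\le(\mathbf EF)^{2/(1+\beta)}+\zeta$. This is their Theorem 4.4, combined with the hypercontractive bound on Gaussian noise stability.

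### C.1. Two hypergraphs

Take an SSEH instance. We may assume $\delta|V|\ge2$. We may also assume $\delta\le2\eta$, since otherwise averaging over $Z$ rules out the No case.

Let $\beta=1/\lceil\ln2k\rceil$. Let ζ be sufficiently small in terms of $k$ and α, with $1/\zeta$ an integer. Put $R=\lceil\zeta^{-4}/\delta\rceil$ and
$$\Sigma=\{\bot\}\cup\big([\zeta^{-3}]\times[k]\big).$$
We call the two entries of a symbol its *priority* and its *color*. Under ν, a symbol is $\bot$ with probability $1-\zeta^3$ and is otherwise uniform.

Take $\tau,p_0$ as above, with $\rho=1-\zeta^5$. Choose $\ell\ge1/\zeta$ with $(1-p_0)^\ell\le\zeta$. Put $\epsilon=\zeta^5/(10\ell)$, and finally choose $\eta\le\epsilon$ sufficiently small. None of these constants depends on δ or $R$.

Given $A\in V^R$ and $y\in\Sigma^R$, generate an *output* by the following independent choices.

1. Let $B_i$ be a fresh uniform vertex with probability ϵ, and a random neighbor of $A_i$ otherwise.
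2. Let $y_i'$ be a fresh sample from ν with probability ϵ, and $y_i$ otherwise.
3. Output the multiset $\{(B_i,y_i'):y_i'\ne\bot\}$, together with a uniform tag in $[\ell/\zeta]$.

Let $w$ be the law of the output when $A$ is uniform and $y\sim\nu^R$, and let $X$ be its support. Both $|X|$ and $1/\min_xw_x$ are polynomial in $|V|$.

A *seed* is a pair $(A,\omega)$, with $A$ uniform and ω independent of $A$. We use two laws for ω and for $y$ given ω.

- **Test I.** Obtain ω from a sample of $\nu^R$ by hiding each coordinate with probability $\zeta^5$. Obtain $y$ by filling the hidden coordinates from ν.
- **Test II.** Each $\omega_i$ is $\bot$ with probability $1-\zeta^3/\beta$ and is otherwise uniform. Obtain $y$ by keeping each coordinate with probability β and replacing it by $\bot$ otherwise.

In both tests $y\sim\nu^R$. A random hyperedge $E$ consists of $\ell$ outputs that are independent given a common seed, each using its own $y$. Because of the tags, $w(E)\le\zeta$.

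Let $m_E(U)$ be the fraction of entries of $E$ lying in $U$. For a partition $X_1,\dots,X_k$ of $X$, define
$$\Psi_{\rm I}=\sum_jw(X_j)\Pr[E\text{ meets }X_j],\qquad\Psi_{\rm II}=\sum_jw(X_j)^\gamma\,\mathbf E\,m_E(X_j)^{1-\gamma},$$
each under its own test.

For $U\subseteq X$, let $F_A(y)$ be the probability that the output of $(A,y)$ lies in $U$, and put $\mu_A=\mathbf E_yF_A$. Thus $\mathbf E\mu_A=w(U)$.

**Lemma 5.** *We have $\operatorname{Var}\mu_A\le\zeta^3$. In the No case, $\Pr_A[\max_i\operatorname{Inf}_iF_A>\tau]\le\zeta$.*

**Proof.** Let $f_B(y')$ be the probability, over the tag, that step 3 gives an element of $U$. Put $\chi(B)=\mathbf Ef_B$. Conditioning on the set $I$ of non-$\bot$ positions writes $\chi=\mathbf E_I\chi_I$, where $\chi_I\in[0,1]$ depends only on $B_I$. For $T\ne\emptyset$, Cauchy–Schwarz gives
$$\|\chi^{=T}\|^2\le\Pr[T\subseteq I]\,\mathbf E_I\|\chi_I^{=T}\|^2\le\zeta^3\,\mathbf E_I\|\chi_I^{=T}\|^2.$$
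So $\operatorname{Var}\chi\le\zeta^3$. The first claim follows because $\mu_A=\mathbf E[\chi(B)\mid A]$.

Let $\tilde f_B$ be $f_B$ averaged over step 2. Then $F_A=\mathbf E[\tilde f_B\mid A]$, and
$$\sum_i\operatorname{Inf}_i\tilde f_B\le\max_{s\ge0}s(1-\epsilon)^{2s}\le1/\epsilon.$$
Fix $i$ and the coordinates of $A$ other than $A_i$. Put $\psi(b)=\mathbf E[\operatorname{Inf}_i\tilde f_B\mid B_i=b]\in[0,1]$.

When $b$ is uniform, position $i$ is exchangeable with the other positions refreshed in step 1, because outputs are multisets. Hence
$$\mathbf E_b\psi(b)\le\frac1\epsilon\,\mathbf E\frac1{1+\mathrm{Bin}(R-1,\epsilon)}\le\frac1{\epsilon^2R}.$$
Let $\bar\psi(v)$ be the mean of ψ at a random neighbor of $v$. By convexity,
$$\operatorname{Inf}_iF_A\le\bar\psi(A_i)+1/(\epsilon R)\le\bar\psi(A_i)+\tau/2,$$
since $R\ge1/(2\eta)$ and η is small.

Let $Y=\{\bar\psi>\tau/2\}$ and $Z=Y\cup\{\psi>\tau/4\}$. By Markov's inequality, $Z$ has density at most $Q\delta$, where $Q=6/(\tau\epsilon^2)$. In the No case this implies $e(Z,Z)\le2Q^2\eta\delta$. Indeed, a set of density below δ can be enlarged to density δ. For a larger set, a random subset of density δ retains each edge with probability at least $1/(2Q^2)$.

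From each vertex of $Y$, a random step enters $Z$ with probability at least $\tau/4$. So $Y$ has density at most $8Q^2\eta\delta/\tau$. A union bound over $i$ gives probability at most $16Q^2\eta\zeta^{-4}/\tau$, which is at most ζ for small η. ∎

**Lemma 6.** *In the Yes case, some partition has $\Psi_{\rm I}\le1/k+6\zeta$ and, if $a>1$, also $\Psi_{\rm II}\lesssim K^{-\gamma}$. In the No case, every partition has $\Psi_{\rm I}\ge(1-k\zeta)(1-7\zeta)$ and $\Psi_{\rm II}\ge1/16$.*

**Proof.** *Yes case.* In an element of $X$, consider the pairs whose vertex lies in $S$. Label the element with the color of their lexicographically smallest symbol, or with 1 if there is no such pair.

The expected number of these pairs lies in $[1/\zeta,2/\zeta]$. There is none with probability at most ζ, and two share a priority with probability at most $2\zeta$. Outside these events the label is uniform. So each label class has $w(X_j)\le1/k+3\zeta$.

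Define the *ideal label* of $(A,y)$ by applying the same rule to $\{(A_i,y_i):y_i\ne\bot\}$. The output has the ideal label unless some position changes its membership in $S$, or some position with $A_i\in S$ has its symbol resampled. This has probability at most $R\delta(2\eta+3\epsilon)\le\zeta/\ell$.

In Test I, some hidden position has $A_i\in S$ with probability at most $2\zeta$. Otherwise the seed determines the ideal label. Hence $E$ lies in one class with probability at least $1-3\zeta$, which gives the bound on $\Psi_{\rm I}$.

In Test II, fix the seed and sort the positions with $A_i\in S$ and $\omega_i\ne\bot$ by symbol. The ideal label is the color of the first one kept. This is the $r$-th with probability $\beta(1-\beta)^{r-1}$. Averaged over seeds, none is kept with probability at most ζ. Concavity and subadditivity of $t^{1-\gamma}$ give
$$\sum_j\mathbf E\,m_E(X_j)^{1-\gamma}\le\sum_{r\ge1}\big(\beta(1-\beta)^{r-1}\big)^{1-\gamma}+(k+1)\zeta^{1-\gamma}\le a\beta^{-\gamma}+1.$$
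Multiplying by $\max_jw(X_j)^\gamma\le(2/k)^\gamma$ bounds $\Psi_{\rm II}$.

*No case, Test I.* Let $w(U)\ge\zeta$. By Lemma 5 and Chebyshev's inequality, all but a $5\zeta$ fraction of the $A$ have $\mu_A\ge\zeta/2$ and influences at most τ. By (F1) and the choice of $\ell$, the hyperedge misses $U$ with probability at most $7\zeta$. The classes of weight below ζ have total weight at most $k\zeta$, so the bound follows.

*No case, Test II.* For a mean-zero function $f$ on $(\Sigma,\nu)$, we have $\mathbf E[f(y_i)\mid\omega_i]=(1-\beta)f(\bot)+\beta f(\omega_i)$. Its variance is at most $\beta^2\mathbf Ef(\omega_i)^2\le\beta\|f\|^2$. Tensorizing gives
$$\mathbf E_\omega\big(\mathbf E[F_A\mid\omega]\big)^2\le\sum_T\beta^{|T|}\|F_A^{=T}\|^2.$$
Let $\mu=w(U)\ge1/(2k)$ and $m=m_E(U)$, so $\mathbf Em=\mu$. By (F2), Lemma 5 and conditional independence of the outputs,
$$\mathbf Em^2\le\mu^{2/(1+\beta)}+2\zeta^{3/2}+2\zeta+1/\ell\le\mathrm e^2\mu^2+5\zeta\le8\mu^2.$$
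Hölder's inequality yields
$$\mathbf Em^{1-\gamma}\ge(\mathbf Em)^{1+\gamma}/(\mathbf Em^2)^\gamma\ge\mu^{1-\gamma}/8.$$
The classes of weight at least $1/(2k)$ have total weight at least $1/2$, so $\Psi_{\rm II}\ge1/16$. ∎

### C.2. From hypergraphs to histograms

Create one histogram of weight $w_x$ for each $x\in X$. Create one bin for each hyperedge $E$ of probability $P_E>0$. There are polynomially many of both.

*Part (a).* Use Test I, and put $\kappa=\zeta^{\lceil1/\min_xw_x\rceil}$. In bin $E$, give $x$ the value $\kappa P_E$ if $x\in E$, and $P_E$ otherwise.

By Lemma 7(b), a cluster $U$ has left-sided cost $w(U)(\bar x_1-\bar x_{1-a})/a$ in this bin. This is zero if $U$ misses $E$. Otherwise $\bar x_{1-a}\le\bar x_0\le\zeta P_E$, and
$$w(U)-w(U\cap E)\le w(U)\bar x_1/P_E\le w(U).$$
Taking the right center coordinate to be $P_E$ shows that the total right-sided cost is at most ζ, by Lemma 7(d).

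Every partition therefore costs $\lambda\Psi_{\rm I}/a\pm O(\zeta)$ with optimal centers. By Lemma 6, the gap between the No and Yes cases tends to $k$ as $\zeta\to0$.

*Part (b).* Use Test II. In bin $E$, give $x$ the value $P_E(m_E(\{x\})/w_x)^{1/a}$. For a cluster $U$,
$$w(U)\bar x_a=P_E\,w(U)^\gamma m_E(U)^{1-\gamma}.$$
By Hölder's inequality, the terms $w(U)\bar x_1$ sum over the clusters to at most $P_Ew(E)^\gamma\le P_E\zeta^\gamma$.

Increase each entry by at most $\zeta P_E$ to make it positive and rational. Both power means change by at most $\zeta P_E$. By Lemma 7(b), every partition costs $\Psi_{\rm II}/(a-1)\pm O(\zeta^\gamma)$. For small ζ, Lemma 6 gives a gap $\Omega(K^\gamma)$. ∎

## Appendix D. Proof of Theorem 4

*Part (a).* For $k\ge4$, minimum vertex cover in $k$-uniform $k$-partite hypergraphs, with given parts $V_1,\dots,V_k$, is NP-hard to approximate within $\frac k2-1+\frac1{2k}-\varepsilon$ [21].

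Given such a hypergraph on $N$ vertices, use one bin per vertex and $k$ extra bins. Create the following histograms.

- Anchor $j$ has weight 1. Its value is 1 on $V_j$, is $N^2$ on extra bin $j$, and is κ elsewhere.
- Each hyperedge has a histogram of weight $w$. Its value is κ on its own vertices, is 1 on the other vertices, and is $N^2$ on the extra bins.

Choose $w$ so that the hyperedges have total weight $\omega=N^{-C}$, for a large constant $C$, and put $\kappa=2^{-\lceil N/w\rceil}$. By Lemma 7(a), placing two anchors together costs $\Omega(N^2)$.

Consider instead a cluster whose only anchor is $j$. Extra bin $j$ costs nothing. A bin $v\in V_j$ costs nothing unless the cluster contains a hyperedge through $v$. In that case its geometric mean is at most $2^{-N/2}$. Its left-sided cost is then $1/a\pm O(\omega+2^{-N/2})$, and its right-sided cost is at most ω.

In every other bin, the anchor has value κ. The left-sided cost there is at most $\kappa+\omega N^2$. With center $\omega^{1/(2a)}$, Lemma 7(d) bounds the right-sided cost by $O(\omega^{1/(2a)}+N^{2a+2}\sqrt\omega)$. For large $C$, all the error terms sum to $o(1)$.

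A partition separating the anchors thus costs $\lambda|U|/a+o(1)$, where $U$ collects, over all $j$, the vertices of $V_j$ lying in a hyperedge of cluster $j$. Every such $U$ is a vertex cover, and every vertex cover contains such a $U$. Hence OPT equals $\lambda/a$ times the minimum cover size, up to $o(1)$.

*Part (b).* We reduce from graph $k$-colorability. Each of the $n$ vertices becomes a histogram of weight 1. Each edge $uv$ becomes a bin in which $u$ has value $L$, $v$ has value $1/L$, and all other vertices have value 1.

By Lemma 7(d), the symmetrized cost of a value $x$ at center $c$ is $O(x^ac^{1-a}+c^ax^{1-a})$. It has this order whenever $x/c\notin(1/2,2)$.

In a proper coloring, each cluster sees only values in $\{1,L\}$ or only values in $\{1/L,1\}$ in each bin. Use the center $L^{a/(2a-1)}$ in the first case, and that number divided by $L$ in the second. The total cost is $O(n^3L^{a^2/(2a-1)})$.

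If a cluster contains both ends of an edge $uv$, compare its center in that bin with $L^{1/(2a-1)}$. If the center is smaller, then $u$ pays $\Omega(L^{(a^2+(a-1)^2)/(2a-1)})$. Otherwise $v$ pays that much. The gap is therefore $\Omega(L^{(a-1)^2/(2a-1)}/n^3)$. Take $L=2^{n^{C+1}}$, with $C$ a positive integer. ∎

## Appendix E. Properties of α-divergences

**Lemma 7.** *Let $p\notin(0,1)$.*

*(a) The function $\varphi_p(x,\cdot)$ decreases up to $x$ and increases afterwards. Moreover $\varphi_p(x,c)\ge(\sqrt x-\sqrt c)^2/\max(p,1-p)$.*

*(b) For values of total weight $W$, the sum $\sum_xw_x\varphi_p(x,c)$ is minimized at their weighted power mean $\bar x_p$ (see also [1]). For $p\ne1$, the minimum is $W(\bar x_p-\bar x_1)/(p-1)$.*

*(c) The derivative $\partial_\zeta\varphi_p^-(\xi^2,\zeta^2)$ exists and is 4-Lipschitz in ξ.*

*(d) If $p\ge1$, then $\varphi_p(x,c)\le c$ for $x\le c$, and $\varphi_p(x,c)=O_p(x(x/c)^p)$ for $x\ge c$. If $p>1$, then $\varphi_p(x,c)=O_p((\sqrt x-\sqrt c)^2)$ for $x\le4c$, and $\varphi_p(x,c)=\Theta_p(x^pc^{1-p})$ for $x\ge2c$.*

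**Proof.** We have $\partial_c\varphi_p=(1-(x/c)^p)/p$, read as $\ln(c/x)$ at $p=0$. This gives the monotonicity in (a) and the minimizer in (b). Substitution gives the minimum.

For $p\ge1$,
$$p\,\varphi_p(x,c)=\int_x^c\big(1-(x/u)^p\big)\,du\ge\int_x^c\big(1-\sqrt{x/u}\big)\,du=(\sqrt x-\sqrt c)^2.$$
The case $p\le0$ follows by exchanging the arguments.

The derivative in (c) is continuous and vanishes on the steep side. On the gentle side, its ξ-derivative is $-4(\xi/\zeta)^{2p-1}$, which has absolute value at most 4.

For (d), take $c=1$ by homogeneity. The function $\varphi_p(\cdot,1)$ decreases from $1/p$ at zero, has a double zero at 1, and is positive elsewhere. At infinity it is asymptotic to $x^p/(p(p-1))$ if $p>1$, and to $x\ln x$ if $p=1$. All four bounds follow. ∎
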